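# On the Convex Hull of the Sum Constraint: A Proof by Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *sum* constraint equates a variable with a sum whose index set is chosen from a given finite family. For non-negative variables, Yunes showed that its convex hull depends only on the intersection and the union of that family. We give a simpler proof of this theorem, under the same hypotheses. Two midpoint identities replace the auxiliary disjunction, the two lemmas and the explicit convex combination of the original argument. We also give a short proof of Yunes's comparison between two relaxations of a scheduling problem, for variable domains that are hyper arc consistent with the alldifferent constraint.

## 1 Introduction

In some optimization models, the terms that enter a summation depend on a decision. The global constraint *sum* expresses this dependence directly. A hybrid solver that combines Constraint Programming with Linear Programming needs a linear relaxation of the constraint, and the strongest one is the convex hull of its solutions. Yunes [4, Theorem 1] determined this hull for non-negative variables, and used it to compare two models of a scheduling problem from new product development.

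Our main contribution is a simpler proof of the convex hull theorem. It rests on one observation: if the hull contains the graphs of the sums over two index sets, then it contains the graphs of the sums over their union and their intersection. The proof needs nothing beyond the definition of convexity. As a complement, we shorten the comparison of the two models, under an explicit consistency assumption on the domains.

Section 2 fixes the notation and reviews earlier work. The proof is given in Sect. 3 and compared with the original one in Sect. 4. Section 5 treats the scheduling application, and Sect. 6 concludes.

## 2 The Sum Constraint and Its Relaxations

For $x\in\mathbb R^n$ and $A\subseteq\{1,\dots,n\}$, we write $x(A)=\sum_{i\in A}x_i$, with $x(\emptyset)=0$.

**Definition 1.** *Let $y$ be a variable with a finite nonempty domain $D_y$, and let $S_j\subseteq\{1,\dots,n\}$ for each $j\in D_y$. The sum constraint with variable terms requires $z=x(S_y)$.*

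As in [4], the variables $x_i$ are real and non-negative, and the sets $S_j$ are arbitrary. In the space of $x$ and $z$, the solutions form the set

$$P=\{(x,z)\;:\;x\ge 0,\ \ z=x(S_j)\text{ for some }j\in D_y\}.$$

This is a union of polyhedra, so it falls within the disjunctive programming theory of Balas [1], whose general hull formulation uses a copy of the variables for each disjunct. When all the $S_j$ are singletons, we obtain the *element* constraint, whose relaxation is treated by Hooker [2]. For arbitrary $S_j$, the only earlier proof of the description below that we know of is the one in [4].

Two ingredients of our argument have precedents. Splitting a point into rescaled pieces with disjoint supports is used in [4], and Tawarmalani, Richard and Chung [3] study in general the convex hulls that are determined by restrictions to orthogonal subspaces. Passing from two sets to their union and intersection is familiar from uncrossing arguments in combinatorial optimization. We do not rely on any result from these sources.

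## 3 The Convex Hull Relaxation

**Theorem 1 (Yunes [4]).** *Let $I=\bigcap_{j\in D_y}S_j$ and $V=\bigcup_{j\in D_y}S_j$. Then*

$$\operatorname{conv}(P)=\{(x,z)\;:\;x\ge0,\ \ x(I)\le z\le x(V)\}. \tag{1}$$

*Proof.* The right-hand side is convex, and it contains $P$ because $I\subseteq S_j\subseteq V$ and $x\ge0$. Hence it contains $\operatorname{conv}(P)$.

For the converse, call an index set $A$ *good* if $(x,x(A))\in\operatorname{conv}(P)$ for all $x\ge0$. Every $S_j$ is good. Let $A$ and $B$ be good, and let $x\ge0$. Write $2x=u+v$, where $u\ge0$ vanishes outside $A$ and $v\ge0$ vanishes on $A$. Then

$$\begin{aligned}
\bigl(x,\,x(A\cup B)\bigr)&=\tfrac12\bigl(u,\,u(A)\bigr)+\tfrac12\bigl(v,\,v(B)\bigr),\\
\bigl(x,\,x(A\cap B)\bigr)&=\tfrac12\bigl(u,\,u(B)\bigr)+\tfrac12\bigl(v,\,v(A)\bigr),
\end{aligned} \tag{2}$$

since $u(A)=2x(A)$, $v(B)=2x(B\setminus A)$, $u(B)=2x(A\cap B)$ and $v(A)=0$. By convexity, $A\cup B$ and $A\cap B$ are good.

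As $D_y$ is finite, it follows that $I$ and $V$ are good. So, for every $x\ge0$, $\operatorname{conv}(P)$ contains $(x,x(I))$, $(x,x(V))$ and the segment between them. □

In [4], the hull is stated as the projection onto $(x,z)$ of the system

$$z=x(I)+w,\qquad 0\le w\le x(U),\qquad x\ge0,\qquad z\ge0,$$

where $U=\bigcup_{j\in D_y}(S_j\setminus I)=V\setminus I$. This is (1) with the name $w$ given to $z-x(I)$, because $x(I)+x(U)=x(V)$ and $z\ge0$ is implied.

To see (2) at work, take $A=\{1,2\}$, $B=\{2,3\}$ and $x=(1,1,1)$, so that $u=(2,2,0)$ and $v=(0,0,2)$. Summing $u$ over $A$ and $v$ over $B$ gives $4$ and $2$, with average $3=x(A\cup B)$. Exchanging the two index sets gives $2$ and $0$, with average $1=x(A\cap B)$.

## 4 Comparing the Alternative Proofs

The proof in [4] has three stages.

1. It removes $I$ from every index set, which produces a second disjunction in a new variable $w$. A lemma, proved by double inclusion, shows that the equation linking $w$ to $z$ can be imposed before or after taking the convex hull.
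2. A second lemma, stated without proof, exchanges convex hull and projection.
3. Each point of the proposed hull of the second disjunction is written as a combination of $2|U|+1$ points. These are of three kinds, each with its own multiplier and its own feasibility check.

The first two stages have no counterpart in our proof. They reduce the problem to a family with empty intersection, whereas (2) obtains the lower and the upper bound in the same way, whatever $I$ is. The third stage is replaced by (2). There, the only multiplier is $\frac12$, and we never have to find a disjunct that a given point satisfies: the four points on the right lie in the hull by hypothesis. Degenerate cases, such as $I=\emptyset$, $I=V$ or $x=0$, need no separate treatment.

Our proof iterates (2) over the family, while the original gives a closed formula. A reader who wants such a formula can keep the points on the coordinate axes used in [4] and still omit both lemmas. Let $e^i$ be the $i$-th unit vector. For $T\in\{I,V\}$ and $x\ge0$,

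$$\bigl(x,\,x(T)\bigr)=\frac1n\sum_{i=1}^n\bigl(nx_i\,e^i,\ nx_i\,e^i(T)\bigr).$$

Each point on the right is in $P$, since $e^i(I)=\min_j e^i(S_j)$ and $e^i(V)=\max_j e^i(S_j)$.

## 5 Comparing Two Formulations of a Scheduling Problem

In the Sequence Dependent Cumulative Cost Problem of [4], tasks $1,\dots,n$ receive positions $q_1,\dots,q_n$ subject to alldifferent$(q_1,\dots,q_n)$. Position $k$ carries a variable $p_k\ge0$, and task $i$ accumulates $v_i=\sum_{1\le k<q_i}p_k$. Let $D_j\subseteq\{1,\dots,n\}$ be the current, nonempty domain of $q_j$. Fix a task $i$ and let $b=\max D_i$.

If $v_i$ is modeled by one sum constraint, Theorem 1 gives

$$\sum_{1\le k<\min D_i}p_k\ \le\ v_i\ \le\ \sum_{1\le k<b}p_k. \tag{3}$$

The other model writes $v_i=\sum_{j\ne i}p_{\max\{0,\,q_i-q_j\}}$, with $p_0=0$, and uses one element constraint per term. Let $E_j$ be the set of positive differences $s-t$ with $s\in D_i$ and $t\in D_j$. Bounding each term separately, as in [4], gives

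$$0\ \le\ v_i\ \le\ \sum_{j\ne i}\ \sum_{k\in E_j}p_k. \tag{4}$$

The domains are *hyper arc consistent* if every value in every domain extends to a solution of alldifferent within the domains. The initial domains $D_j=\{1,\dots,n\}$ have this property.

**Theorem 2 (cf. [4, Theorem 2]).** *If the domains are hyper arc consistent, then (3) implies (4) for all $p\ge0$.*

*Proof.* The lower bound is clear. For the upper bound, take a solution of alldifferent within the domains that has $q_i=b$. For $1\le k<b$, position $b-k$ is occupied by some task $j\ne i$, so $k\in E_j$. Thus every term of the upper bound in (3) occurs in (4), whose other terms are non-negative. □

The argument in [4] also considers reduced domains, but does not specify a level of consistency. Some assumption is needed for (4), whose outer sum runs over the terms $j\ne i$ present in the model. For $D_1=\{1,3\}$ and $D_2=D_3=\{2,3\}$, (3) gives $v_1\le p_1+p_2$ and (4) gives $v_1\le2p_1$, and neither implies the other.

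## 6 Conclusions

The index sets whose sums have their graphs inside the convex hull of the sum constraint are closed under union and intersection. This fact takes two midpoint identities to check, and it yields Yunes's description of the hull for every finite nonempty family of index sets over non-negative variables. For hyper arc consistent domains, the comparison with the element formulation then follows by inspecting a single feasible assignment of positions.
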